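# Robust Reinforcement Learning via Drift Control: Minimax Sample Complexity without a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples from a generative model are needed to find an $\varepsilon$-optimal policy of a distributionally robust Markov decision process with $S$ states, $A$ actions and effective horizon $H$. For $\chi^2$ and iterated-CVaR uncertainty sets of any radius $\sigma$, we show that the answer is $\tilde\Theta(SA(H^3+\sigma H^4)/\varepsilon^2)$, for all $\varepsilon$ up to a constant fraction of $H$. A reduction gives the optimal rate for total variation sets as well.

Our algorithm is model-free: it uses $\tilde O(SA)$ memory, and its running time is nearly linear in the number of samples. It adapts the drift control of Ganesh, Liu, Oh and Thakurta from private non-convex optimization. Each state-action pair counts the squared movement of the value function, and this counter sets the price of its next estimate. The estimates are then accurate at every step, and this uniform accuracy in turn bounds the total drift.

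## 1 Introduction

Distributional robustness [Iye05, NE05] asks a policy to perform well even when the environment differs from the one it was trained on. Consider a Markov decision process (MDP) with $S$ states, $A$ actions, known rewards $r_{s,a}\in[0,1]$, discount $\gamma\in[0,1)$ and nominal transition laws $P_{s,a}$. Write $H=1/(1-\gamma)$. An adversary may replace each $P_{s,a}$ by any law in a set $\mathcal U(P_{s,a})$. The robust value of a deterministic stationary policy $\pi$ is the solution of
$$v^\pi(s)=r_{s,\pi(s)}+\gamma\min_{Q\in\mathcal U(P_{s,\pi(s)})}\mathbb E_{s'\sim Q}\,v^\pi(s').$$
Let $v^*=\max_\pi v^\pi$. We call $\pi$ $\varepsilon$-optimal if $v^\pi\ge v^*-\varepsilon$ at every state. We consider three families of sets, each with a radius $\sigma>0$:
$$\mathcal U^{\chi^2}_\sigma(P)=\Big\{Q\ll P:\sum_{s}\tfrac{(Q(s)-P(s))^2}{P(s)}\le\sigma\Big\},$$
$$\mathcal U^{\rm CVaR}_\sigma(P)=\{Q: Q\le(1+\sigma)P\},\qquad \mathcal U^{\rm TV}_\sigma(P)=\{Q:\tfrac12\|Q-P\|_1\le\sigma\}.$$
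The second family gives the iterated conditional value at risk (CVaR) at level $1/(1+\sigma)$.

The learner has a generative model, which returns independent samples from any $P_{s,a}$. We address two questions.

1. What is the minimax number of samples? For $\chi^2$ and CVaR sets, the upper and lower bounds of [SLW+23, DKZ25] differ by polynomial factors.
2. Can that number be attained by a *model-free* algorithm, meaning one with $\tilde O(SA)$ words of memory? The robust Bellman operator is nonlinear in $P$, which obstructs the usual variance reduction.

| | $\chi^2$ | CVaR | TV |
|---|---|---|---|
| SOTA, any algorithm | $H^3+(\sqrt\sigma+\sigma)H^4$ | $(1+\sigma)^2H^4$ | $H^2K$ for $\varepsilon\le\sqrt K$ |
| SOTA, model-free (fixed $\sigma$) | $H^5$ | N/A | $H^5$ |
| **Ours, model-free** | $H^3+\sigma H^4$ | $H^3+\sigma H^4$ | $H^2K$ |
| LB | $H^3+\sigma H^4$ | $H^3+\sigma H^4$ | $H^2K$ |

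*Table 1. Sample complexities divided by $SA/\varepsilon^2$, without logarithmic factors. Here $K=\min\{H,1/\sigma\}$, and the TV radius is bounded away from 1. SOTA means the best bound known to us. The first row is from [SLW+23, DKZ25] and the second from [WZW24]. The lower bounds are from Theorem 4.1 and, for TV, from [SLW+23].*

### 1.1 Main results

**Sample complexity.** For $\chi^2$ sets (Theorem 3.12) and CVaR sets (Theorem 3.7), Algorithm 1 finds an $\varepsilon$-optimal policy with
$$\tilde O\big(SA\,H^3(1+\sigma H)/\varepsilon^2\big)$$
samples, for every $\sigma>0$ and every $\varepsilon\le H$. Theorem 4.1 gives a matching lower bound. Thus robustness costs no extra samples up to radius $1/H$, and beyond that the cost is linear in the radius. At $\sigma=1/H$, the gain over the previous $\chi^2$ bound is a factor $\sqrt H$. For TV sets, Theorem 3.8 attains the optimal rate and extends its range from $\varepsilon\le\sqrt K$ to $\varepsilon\le H$.

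**Time and memory.** In all three cases the algorithm uses $\tilde O(SA)$ memory and $\tilde O(1)$ time per sample. To our knowledge, no earlier model-free algorithm attains the minimax rate for any of these families.

### 1.2 Our techniques

**Drift control.** Ganesh, Liu, Oh and Thakurta [GLOT23] estimate gradients through cheap difference queries. They maintain a *drift*, the sum of squared movements, and use it to decide when to pay for an accurate estimate. Their estimates are accurate at all times rather than on average, and a potential argument bounds the total drift. They also suggest combining this idea with a tree of differences as in [ABG+22].

We apply that combination to Bellman residuals. Movement is measured in $L^2(P_{s,a})$, so each pair has its own drift. Our counter sets the batch size, whereas theirs triggers a restart.

Accuracy at all times is essential here. Our values rise at a limited speed, so an underestimate can leave a backlog that persists, and the backlog is governed by the worst past error. A bound on the worst error limits all residuals from above. A total variance argument then bounds the drift along the relevant trajectory, which bounds the worst error. Solving this self-bounding inequality gives the rate.

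**Differences of a nonlinear operator.** For CVaR, plugging one batch into both ends of a difference suffices. For $\chi^2$ there are two obstacles. A small batch misses rare states of low value, and the dual objective can be so flat that its maximizer jumps. We track the lower tail separately, through a monotone sequence of shifted functions. We move the dual variable by a corrected proximal step. Although that variable may move far, the weights it induces move little.

### 1.3 Further related work

Shi et al. [SLW+23] analyze the plug-in method for TV and $\chi^2$ sets. Their conference version proves $\tilde O(SA(1+\sigma)H^4/\varepsilon^2)$ for $\chi^2$. Table 1 uses the stronger form that we recall from a later revision. Deng, Khan and Zou [DKZ25] prove the CVaR upper and lower bounds in the table, and an $H^3$ upper bound when $\sigma\lesssim 1/H$. Earlier model-free methods use multilevel Monte Carlo [WZW24] or, for KL sets, variance reduction with a dependence on the smallest positive transition probability [WSBZ24]. These comparison bounds are quoted from memory, and none of our proofs uses them.

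Without robustness, optimal model-free rates were obtained for $\varepsilon\le1$ in [SWW+18], for $\varepsilon\le\sqrt H$ in [JKSW24], and recently for all $\varepsilon$ in [OMF26]. See also [ZC26] for average reward. We claim no novelty for the limit $\sigma\to0$.

We borrow monotone iterates from [SWW+18], the speed limit from [JKSW24], and the total variance method from [AMK13]. Our dual step has the form of the DANE update [SSZ14].

## 2 Preliminary

For a law $P$ and a function $h$ on states, write $Ph=\mathbb E_Ph$ and $\|h\|_P=\sqrt{Ph^2}$. Let $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The notation $\tilde O$ hides powers of $\log(2SAH(1+\sigma)/\delta)$ and $\log(2H/\varepsilon)$, where $\delta$ is the failure probability. Running time counts operations on reals, including solving equations of degree at most three.

Let $\rho_{s,a}(h)=\min_{Q\in\mathcal U(P_{s,a})}Qh$. A CVaR set is contained in the $\chi^2$ set of the same radius. For both families, Cauchy–Schwarz therefore gives
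$$|Qh-Ph|\le\sqrt\sigma\,\|h\|_P\qquad\text{for all }Q\in\mathcal U(P).\tag{1}$$

**Fact 2.1** ([Iye05, NE05]). *The map $v\mapsto(r_{s,\pi(s)}+\gamma\rho_{s,\pi(s)}(v))_s$ is a monotone contraction with fixed point $v^\pi\in[0,H]^S$. Some deterministic stationary policy $\pi^*$ satisfies $v^{\pi^*}=v^*$.*

**Fact 2.2** ($\chi^2$ duality, [DN21]). *For $\sigma>0$ and any function $X$,*
$$\min_{Q\in\mathcal U^{\chi^2}_\sigma(P)}QX=\max_{\alpha\in\mathbb R}\{\alpha-L(\alpha)\},\qquad L(\alpha)=\sqrt{1+\sigma}\,\|(\alpha-X)_+\|_P.$$

**Lemma 2.3** (Bernstein). *Let $\hat P$ be the empirical law of $n$ independent samples from $P$, and let $\lambda=\iota/n$. For a fixed $h$, with probability at least $1-4e^{-\iota}$:*

- *(a) $|(\hat P-P)h|\le\sqrt{2\lambda}\,\|h\|_P+\lambda\|h\|_\infty$;*
- *(b) $|(\hat P-P)h^2|\le\frac12Ph^2+2\lambda\|h\|_\infty^2$;*
- *(c) $|(\hat P-P)h|\le2\sqrt\lambda\,\|h\|_{\hat P}+4\lambda\|h\|_\infty$.*

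Part (a) is Bernstein's inequality. Part (b) is (a) for $h^2$, followed by AM–GM. Substituting (b) into (a) gives (c).

## 3 Convergence to a robust optimal policy

We work with $\chi^2$ or CVaR sets, and treat TV sets by a reduction. Fix $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. Let $\eta=\varepsilon/(54H)$, and let $T=2^J$ be the smallest power of two with $W:=T\eta>H$. Then $W\le2H$ and $J\ge6$. With $C_0$ a large universal constant, set
$$V=H(1+\sigma H),\quad\kappa=1620JV,\quad\Lambda=C_0J^4,\quad\iota=\Big\lceil C_0\ln\frac{SAT(1+\sigma)}{\delta}\Big\rceil.$$

For $1\le t<T$, let $k_t$ be the largest power of two dividing $t$. The *parent* of $t$ is $t^-=t-k_t$. Put $\ell_t=k_t\eta$ and $\ell_0=W$. Every time reaches $0$ in at most $J$ parent steps, and
$$\ell_t\le H,\qquad 2\ell_t\le\ell_{t^-},\qquad\sum_{t=1}^{T-1}\ell_t=JW/2\le JH.\tag{2}$$

The algorithm produces vectors $v_0,\dots,v_T$. For a pair $(s,a)$, which we usually omit from the notation, define
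$$X_t(\cdot)=r_{s,a}+\gamma v_t(\cdot)-v_t(s),\quad R_t=\rho_{s,a}(X_t),\quad D_t=X_t-X_{t^-},\quad E_t=P_{s,a}D_t^2.$$
Here $R_t$ is the Bellman residual and $E_t$ is the squared movement seen from the pair.

**Definition 3.1** (Tracker). A *tracker* for a pair computes a record for time $t$ from the record for time $t^-$, the vectors $v_t$ and $v_{t^-}$, and a fresh batch. It reports a number $\hat R_t$. It is *valid* for tolerances $b_t$ if, for every $t<T$,
$$\hat R_t\ge7b_t\ \Rightarrow\ R_t\ge\eta,\qquad\qquad\hat R_t<7b_t\ \Rightarrow\ R_t\le26b_t.$$

### 3.1 Meta framework

**Algorithm 1: Drift-controlled robust value iteration**

1. Set $v_0=0$ and choose any policy $\pi$. For every pair, set $\mathrm{drift}_0=\kappa$, $b_0=\eta$ and $\hat R_0=r_{s,a}$.
2. For $t=0,\dots,T-1$:
   - If $t\ge1$, do the following for every pair.
     - Draw a pilot batch of $4\iota k_t$ samples, with empirical law $\tilde P$. Set $\hat E_t=2\tilde PD_t^2+\ell_t\eta$.
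     - Set $\mathrm{drift}_t=\mathrm{drift}_{t-1}+\hat E_t$ and $b_t=\eta\sqrt{\mathrm{drift}_t/\kappa}$.
     - Draw $n_t=8\iota\lceil\Lambda(\hat E_t/b_t^2+(1+\sigma T)k_t)\rceil$ fresh samples, and obtain $\hat R_t$ from the tracker.
   - For every state $s$: if some action $a$ has $\hat R_t(s,a)\ge7b_t(s,a)$, set $v_{t+1}(s)=v_t(s)+\eta$ and $\pi(s)=a$. Otherwise set $v_{t+1}(s)=v_t(s)$.
3. Return $\pi$.

On every run, $|X_t|\le W$ and $|D_t|\le\ell_t$. The tolerance $b_t$ is at least $\eta$ and is nondecreasing in $t$. Writing $\lambda_t=\iota/n_t$, the batch size ensures
$$\lambda_t\hat E_t\le b_t^2/\Lambda,\qquad\lambda_t\ell_t\le\eta/\Lambda,\qquad\lambda_t\sigma\ell_tW\le\eta^2/\Lambda.\tag{3}$$

The analysis has three parts: ($i$) the drift counter caps the cost, ($ii$) valid trackers bound the residuals at all times, and ($iii$) bounded residuals limit the drift. All proofs are in the Appendix.

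**Lemma 3.2.** *On every run, Algorithm 1 draws $\tilde O(H^3(1+\sigma H)/\varepsilon^2)$ samples per pair. With probability at least $1-\delta/2$, all pairs and times satisfy*
$$E_t\le\hat E_t\le3E_t+2\ell_t\eta.\tag{4}$$

Call a run *good* if (4) holds and all trackers are valid. Write $\bar b=b_{T-1}$.

**Lemma 3.3.** *On a good run, the returned policy satisfies $v_T\le v^\pi\le H$. Every pair satisfies $R_t\le1+27\bar b$ for all $t\le T$, and $R_T\le27\bar b$.*

Fix a state $s_0$. Let $Q$ be the transition matrix whose row $Q_s$ attains $\rho_{s,\pi^*(s)}(v_T)$. Let $\mu=e_{s_0}^\top(I-\gamma Q)^{-1}$, a nonnegative vector of total mass $H$. For a function $g$ on pairs, write $\langle\mu,g\rangle=\sum_s\mu(s)g(s,\pi^*(s))$.

**Lemma 3.4** (Total drift). *On a good run, let $B=\langle\mu,\bar b\rangle$. Then*
$$\langle\mu,\mathrm{drift}_{T-1}\rangle\le H\kappa+1620JH(V+B).$$

**Theorem 3.5.** *On a good run, Algorithm 1 returns an $\varepsilon$-optimal policy.*

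### 3.2 CVaR and total variation sets

For CVaR, plug-in differences are accurate at the scale of the movement.

**Lemma 3.6.** *Let $\rho$ and $\hat\rho$ be the CVaR operators of $P$ and of the empirical law of $n$ samples from $P$. For fixed $X$ and $D$ with $|D|\le\ell$,*
$$\mathbb E\big|\hat\rho(X+D)-\hat\rho(X)-\rho(X+D)+\rho(X)\big|\le\frac{\|D\|_P+2\ell\sqrt\sigma}{\sqrt n}.$$

The tracker splits its batch into $8\iota$ equal parts and computes $\hat\rho(X_t)-\hat\rho(X_{t^-})$ on each. It adds the median of these numbers to $\hat R_{t^-}$ to obtain $\hat R_t$.

**Theorem 3.7** (CVaR). *For every $\sigma>0$ and $\varepsilon\in(0,H]$, Algorithm 1 with this tracker returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses $\tilde O(SAH^3(1+\sigma H)/\varepsilon^2)$ samples and time, and $\tilde O(SA)$ memory.*

**Theorem 3.8** (Total variation). *Let $\sigma\in(0,1-c_0]$ for a constant $c_0>0$, and let $\varepsilon\in(0,H]$. For TV sets, an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ using $\tilde O(SAH^2\min\{H,1/\sigma\}/\varepsilon^2)$ samples and time, and $\tilde O(SA)$ memory.*

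### 3.3 Chi-square sets

Fix a pair with nominal law $P$. Put $c=\sqrt{1+\sigma}$ and $\tau=\sigma/c^2$. For $\alpha>0$, define
$$f(\alpha,x)=\min_{z\in[0,1]}\Big\{(1-z)x+\frac{\alpha z^2}2\Big\},\qquad G(\alpha;X,m)=Pf(\alpha,X)-\frac{m^2}{2\alpha}-\frac{\tau\alpha}2.$$
The minimizer in $f$ is $z(\alpha,x)=\min\{x_+/\alpha,1\}$. Both $f$ and $G$ are concave in $\alpha$, and $\partial_\alpha f=z^2/2$.

Checking the three ranges of $x$ gives $(\alpha-x)_+^2=\alpha^2-2\alpha f(\alpha,x)+x_-^2$. With $L$ as in Fact 2.2, it follows that
$$c^2G(\alpha;X,\|X_-\|_P)=\frac{\alpha^2-L(\alpha)^2}{2\alpha}.\tag{5}$$
For all $\alpha>0$ and $L\ge0$,
$$\frac{\alpha^2-L^2}{2\alpha}\le\alpha-L,\qquad\text{and}\qquad\frac{\alpha^2-L^2}{2\alpha}\ge\frac{\alpha-L}2\ \text{ if }\alpha\ge L.\tag{6}$$
It therefore suffices to track the lower tail $\|X_-\|_P$ and the maximum of $G$. Below, $\hat P$ is the empirical law of the main batch at time $t$, and $\lambda=\lambda_t$.

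**The lower tail.** The *shifts* at time $t$ are $u\in\{0,\eta,2\eta,4\eta,\dots,\ell_t\}$. Set $\hat M_0(u)=0$ and
$$\hat M_t(u)=\hat M_{t^-}(2\ell_t)+\hat P\big[(X_t+u)_-^2-(X_{t^-}+2\ell_t)_-^2\big].\tag{7}$$
By (2), $2\ell_t$ is a shift at time $t^-$. The integrand is nonnegative, because
$$0\le(X_{t^-}+2\ell_t)-(X_t+u)\le3\ell_t.\tag{8}$$

**The dual step.** We run one copy for each *scale* $\beta\in\{2^j\eta:0\le j<2J\}$. For a function $X$ and a tail estimate $\hat m$, the copy stores a point $\alpha\in[\beta,2\beta]$. It also stores estimates $\hat F$ of $Pf(\alpha,X)$ and $\hat\phi$ of $\frac12Pz(\alpha,X)^2$.

Mark the parent's quantities by $\circ$, and let $z_\circ=z(\alpha_\circ,X_\circ)$. Given the new $X$ and $\hat m$, define
$$h_{\alpha}=f(\alpha,X)-f(\alpha_\circ,X_\circ)-\tfrac12(\alpha-\alpha_\circ)z_\circ^2,\qquad g_\alpha=\tfrac\beta2\big(z(\alpha,X)^2-z_\circ^2\big),$$
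$$\Phi(\alpha)=\hat F_\circ+(\alpha-\alpha_\circ)\hat\phi_\circ+\hat Ph_\alpha-\frac\lambda{2\beta}(\alpha-\alpha_\circ)^2.$$
The new $\alpha$ maximizes the concave function $\Phi(\alpha)-\hat m^2/(2\alpha)-\tau\alpha/2$ over $[\beta,2\beta]$. Call the maximum value $\hat G$, and set $\hat F=\Phi(\alpha)$ and $\hat\phi=\Phi'(\alpha)$. The *size* of the step is
$$\Theta=\big(\hat Ph_\alpha^2+\hat Pg_\alpha^2+\lambda(\alpha-\alpha_\circ)^2\big)^{1/2}.$$
At time $0$, $X$ is a known nonnegative constant. There we use $\hat m=0$ and the exact function $\Phi(\alpha)=f(\alpha,X)$.

**The tracker for $\sigma\le1$.** Let $\hat m_t$ be the projection of $\hat M_t(0)^{1/2}$ onto the interval
$$\big[\hat m_{t^-}-\hat E_t^{1/2},\ \hat m_{t^-}+\hat E_t^{1/2}\big]\cap[0,W].$$
At each scale, take a dual step from $(X_{t^-},\hat m_{t^-})$ to $(X_t,\hat m_t)$. Report $\hat R_t=c^2\max_\beta\hat G$.

**The tracker for $\sigma>1$.** Keep a node $(t,u)$ for every shift $u$. It has $X=X_t+u$, $\hat m=\hat M_t(u)^{1/2}$ and parent $(t^-,2\ell_t)$. Take a dual step at each node and scale. If $\Theta^2>C_1\ell_tW/c^2$, discard that scale at the node and at all its descendants. Here $C_1$ is a universal constant, chosen before $C_0$. Report $c^2\max\hat G$ over the surviving scales of $(t,0)$, or $-\infty$ if none survives.

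Let $\xi=\eta/(\Lambda c^2)$. Lemmas 3.9 and 3.11 hold on an event of probability at least $1-\delta/2$, defined in Appendix A.7. Lemma 3.10 is deterministic.

**Lemma 3.9** (Lower tail). *For all $t$ and all shifts $u$, $\big|\hat M_t(u)^{1/2}-\|(X_t+u)_-\|_P\big|\le\eta/\sqrt\sigma$.*

**Lemma 3.10** (Stability). *In a dual step, let $D=X-X_\circ$, $z=z(\alpha,X)$ and $w=\max\{1-z,1-z_\circ\}$. Then*
$$\Theta^2\le8(\hat m-\hat m_\circ)^2+8\min\big\{\hat PD^2,\ (\beta+\|D\|_\infty)\|D\|_\infty\hat Pw\big\}.$$

**Lemma 3.11** (Accumulated error). *Fix a scale $\beta$. Suppose that every dual step leading from time $0$ to $(X,\hat m)$ satisfies $7\sqrt\lambda\,\Theta+8\lambda\|D\|_\infty+8\xi\le\omega$. Then*
$$\beta\big|\hat\phi-\tfrac12Pz^2\big|\le J\omega,\qquad\Big|\hat G-\max_{\alpha'\in[\beta,2\beta]}G(\alpha';X,\hat m)\Big|\le2J^2\omega.$$

**Theorem 3.12** ($\chi^2$). *For every $\sigma>0$ and $\varepsilon\in(0,H]$, Algorithm 1 with these trackers returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses $\tilde O(SAH^3(1+\sigma H)/\varepsilon^2)$ samples and time, and $\tilde O(SA)$ memory.*

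## 4 Lower bound

Our construction is of the kind used in [SLW+23, DKZ25], and the CVaR rate is due to [DKZ25]. We include a short proof that covers both families, every radius and adaptive sampling.

**Theorem 4.1.** *Let $S,A\ge2$, $\gamma\ge1/2$, $\sigma>0$ and $\varepsilon\le H/64$. For $\chi^2$ or CVaR sets, suppose an algorithm returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every instance. Then on some instance it draws $\Omega(SAH^3(1+\sigma H)/\varepsilon^2)$ samples in expectation.*

## 5 Conclusion

Drift control gives model-free algorithms with minimax sample complexity and nearly linear running time for three standard families of robust MDPs. We have not optimized the logarithmic factors, which are large. Our trackers do not cover KL or Wasserstein sets. It also remains open whether the same rates can be achieved along a single trajectory, where the learner cannot choose its batch sizes.

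## A Omitted proofs of Section 3

### A.1 Proof of Lemma 3.2

Since $\hat E_t\le3\ell_t^2$, (2) gives $\mathrm{drift}_{T-1}\le\kappa+3JH^2\le\kappa(1+H)$. Hence
$$\sum_t\frac{\hat E_t}{b_t^2}=\frac\kappa{\eta^2}\sum_t\frac{\mathrm{drift}_t-\mathrm{drift}_{t-1}}{\mathrm{drift}_t}\le\frac\kappa{\eta^2}\ln(1+H).$$
Also, $\sum_t(1+\sigma T)k_t=(1+\sigma T)JT/2\le2JV/\eta^2$, because $T\le2H/\eta$ and $\eta\le1$. This term dominates the pilots and the rounding. The total per pair is $\tilde O(V/\eta^2)$, as claimed.

Given the past, $D_t$ is fixed. Lemma 2.3(b) with $\lambda=1/(4k_t)$ gives $|\tilde PD_t^2-E_t|\le E_t/2+\ell_t\eta/2$, which implies (4). A union bound over pairs and times finishes the proof. ∎

### A.2 Proof of Lemma 3.3

Each coordinate of $v_{t+1}-v_t$ is $0$ or $\eta$. By monotonicity of $\rho$, every action at a state $s$ satisfies the following.

- If $s$ moves at time $t$, then $R_t-\eta\le R_{t+1}\le R_t$.
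- If $s$ stays, then $R_t\le R_{t+1}\le R_t+\eta$.

Initially $R_0=r\in[0,1]$. When $s$ moves, the selected action has $R_t\ge\eta$ by validity. So the residual of the current policy is always nonnegative, and Fact 2.1 gives $v_T\le v^\pi\le H$.

When $s$ stays, validity gives $R_{t+1}\le26b_t+\eta\le27\bar b$ for all its actions. Moves never increase a residual at $s$. Thus $R_t\le1$ up to the first stay, and $R_t\le27\bar b$ after it. Every state stays at least once, since $T\eta>H\ge v_T(s)$. ∎

### A.3 Proof of Lemma 3.4

We identify $s$ with the pair $(s,\pi^*(s))$. The definition of $\mu$ gives, for every $h$,
$$\sum_s\mu(s)\big(\gamma Q_sh-h(s)\big)=-h(s_0).\tag{9}$$

**Step 1: an energy inequality.** Take $t'\le t$ and $\ell$ such that $d=v_t-v_{t'}$ has entries in $[0,\ell]$. Put $D^s=\gamma d-d(s)$ and $\mathcal E(s)=\mathcal E_{t',t}(s)=P_s(D^s)^2$.

The difference $R_t(s)-R_{t'}(s)$ lies between the minimum and the maximum of $Q'D^s$ over $Q'\in\mathcal U(P_s)$. By (1),
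$$|Q_sD^s-(R_t-R_{t'})(s)|\le2\sqrt{\sigma\mathcal E(s)}.\tag{10}$$

Next, $(D^s)^2=\gamma^2d^2-d(s)^2-2d(s)D^s$. Use $\gamma^2\le\gamma$, and apply (9) first to $d^2$ and then to $d$. This gives
$$\sum_s\mu(s)Q_s(D^s)^2\le2\ell\sum_s\mu(s)(Q_sD^s)_-\le2\ell^2+2\ell\sum_s\mu(s)(Q_sD^s)_+.$$
Applying (1) to $(D^s)^2$ gives $\mathcal E(s)\le Q_s(D^s)^2+\ell\sqrt{\sigma\mathcal E(s)}$. Together with (10), we obtain
$$\langle\mu,\mathcal E\rangle\le2\ell^2+2\ell\langle\mu,(R_t-R_{t'})_+\rangle+5\ell\langle\mu,\sqrt{\sigma\mathcal E}\rangle.$$
Since $5\ell\sqrt{\sigma\mathcal E}\le\mathcal E/2+25\sigma\ell^2/2$, it follows that
$$\langle\mu,\mathcal E_{t',t}\rangle\le4\ell\langle\mu,(R_t-R_{t'})_+\rangle+25(1+\sigma H)\ell^2.\tag{11}$$

**Step 2: a lower bound on the average residual.** Let $U=1+27\bar b$. By Lemma 3.3, $U$ bounds the residuals at all times, and $\langle\mu,U\rangle=H+27B$.

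Apply (11) with $t'=0$ and $\ell=H$. Since $R_0\ge0$, we get $\langle\mu,\mathcal E_{0,t}\rangle\le H(29V+108B)$. By (10) and AM–GM,
$$R_t(s)\ge\gamma Q_sv_t-v_t(s)-\sigma H-\mathcal E_{0,t}(s)/H.$$
Summing with (9) gives $-\langle\mu,R_t\rangle\le30V+108B$ for every $t$.

**Step 3: summing over the tree.** We have $(R_t-R_{t^-})_+\le U-R_{t^-}$. By Step 2, $\langle\mu,U-R_{t^-}\rangle\le31V+135B$. Now (11) with $\ell=\ell_t\le H$ gives
$$\langle\mu,E_t\rangle\le\ell_t(149V+540B).$$
By (4), $\langle\mu,\hat E_t\rangle\le1620\,\ell_t(V+B)$. Summing over $t$ with (2) proves the lemma. ∎

### A.4 Proof of Theorem 3.5

Cauchy–Schwarz and Lemma 3.4 give
$$B^2\le H\,\frac{\eta^2}\kappa\,\langle\mu,\mathrm{drift}_{T-1}\rangle\le H^2\eta^2(2+B/V).$$
Since $H\eta\le V$, the number $x=B/(H\eta)$ satisfies $x^2\le2+x$. Hence $B\le2H\eta$.

At the pair $(s,\pi^*(s))$ we have $v^*(s)\le r+\gamma Q_sv^*$ and $R_T=r+\gamma Q_sv_T-v_T(s)$. Subtracting gives $(I-\gamma Q)(v^*-v_T)\le R_T$. By Lemma 3.3,
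$$v^*(s_0)-v^\pi(s_0)\le\langle\mu,R_T\rangle\le27B\le54H\eta=\varepsilon.$$
The state $s_0$ was arbitrary. ∎

### A.5 Proofs of Lemma 3.6 and Theorem 3.7

*Lemma 3.6.* We have $\rho(X)=\min\{P(wX):0\le w\le1+\sigma,\ Pw=1\}$. Order the states by $X+\theta D$, breaking ties by index. This order is locally constant at all but finitely many $\theta\in[0,1]$.

For such a $\theta$, an optimal $w$ is greedy in this order. It equals $1+\sigma$ on an initial segment, takes an intermediate value on the next state, and is zero afterwards. The empirical problem has an optimizer $\hat w$ of the same form. Two such vectors are pointwise comparable, so
$$\hat P|\hat w-w|=|\hat P\hat w-\hat Pw|=|(\hat P-P)w|.$$

The derivatives of $\rho(X+\theta D)$ and $\hat\rho(X+\theta D)$ in $\theta$ are $P(wD)$ and $\hat P(\hat wD)$. They differ by at most
$$|(\hat P-P)(wD)|+\ell\,|(\hat P-P)w|.$$
The vector $w$ does not depend on the sample. It satisfies $\|w-1\|_P\le\sqrt\sigma$, and so $\|wD\|_P\le\|D\|_P+\ell\sqrt\sigma$. The last display therefore has expectation at most $(\|D\|_P+2\ell\sqrt\sigma)/\sqrt n$. Integrating over $\theta$ proves the lemma. ∎

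*Theorem 3.7.* Each part of the batch has at least $\Lambda(\hat E_t/b_t^2+\sigma\ell_t^2/\eta^2)$ samples. Condition on the past and on the pilot, and suppose $E_t\le\hat E_t$. By Lemma 3.6 and Markov's inequality, each part has error at most $12b_t/\sqrt\Lambda\le b_t/J$ with probability at least $3/4$. By Hoeffding's inequality, the median exceeds this error with probability at most $e^{-\iota}$.

Take a union bound, and sum the errors over at most $J$ parent steps. Since $b_t$ is nondecreasing, we get $|\hat R_t-R_t|\le b_t$ everywhere, which implies validity. Thus the run is good with probability at least $1-\delta$, and Theorem 3.5 applies.

We store value vectors and records only for the current time and its ancestors. These include the parent of the next time. Batches are processed one at a time, each as a histogram in $O(S)$ scratch space, and $\hat\rho$ is computed by sorting. Lemma 3.2 now gives the resource bounds. ∎

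### A.6 Proof of Theorem 3.8

We use the standard decomposition of a TV ball. A law $Q$ is within distance $\sigma$ of $P$ exactly when $Q=(1-\sigma)Q_1+\sigma Q_2$ for laws $Q_1,Q_2$ with $(1-\sigma)Q_1\le P$. Therefore
$$\rho^{\rm TV}_\sigma(h)=(1-\sigma)\rho^{\rm CVaR}_{\sigma'}(h)+\sigma\min_sh(s),\qquad\sigma'=\frac\sigma{1-\sigma}.$$

Let $\tilde v^\pi$ be the value in the CVaR problem with radius $\sigma'$ and discount $\gamma(1-\sigma)$. Its effective horizon is $H'=1/(1-\gamma+\gamma\sigma)\le\min\{H,1/\sigma\}$. Substitution into the fixed point equation shows that
$$v^\pi=\tilde v^\pi+\gamma\sigma H\min_s\tilde v^\pi(s).$$
Since $1+\gamma\sigma H=H/H'$, a policy that is $(\varepsilon H'/H)$-optimal for the CVaR problem is $\varepsilon$-optimal for the TV problem. Theorem 3.7 finds one at cost $\tilde O(SAH^2H'(1+\sigma'H')/\varepsilon^2)$. Finally, $\sigma'H'\le1/c_0$. ∎

### A.7 Proof of Lemma 3.9

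We first fix the concentration event. For every pair and time, we require the conclusions of Lemma 2.3 on the main batch for the following functions:

- $D_t$ and the integrands in (7);
- for each dual step, $h_{\alpha'}$ and $g_{\alpha'}$ for all $\alpha'$ in a grid of $[\beta,2\beta]$ with spacing at most $\xi$;
- for each dual step, the square roots of $1-z_\circ^2$, $1-z(\beta,X)^2$ and $X_-/W$.

These functions and $n_t$ are determined before the main batch is drawn. Their total number is at most $SA\Lambda\cdot\mathrm{poly}(T,c)$. By the choice of $\iota$, the event has probability at least $1-\delta/2$.

Now fix $(t,u)$, and let $m=\|(X_t+u)_-\|_P$ and $\zeta=\eta/\sqrt{\sigma\Lambda}$. Unroll (7) along the ancestors $(t',u')$ of $(t,u)$. By (8), $X_{t'}+u'\ge X_t+u$, and the integrand at $(t',u')$ lies between $0$ and $6\ell_{t'}(X_{t'}+u')_-$. Its $L^2(P)$ norm is thus at most $6\ell_{t'}m$, and its supremum is at most $6\ell_{t'}W$.

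Lemma 2.3(a) and (3) give
$$|\hat M_t(u)-m^2|\le J(9\zeta m+6\zeta^2).$$
If $m\ge\zeta$, use $|\sqrt x-m|\le|x-m^2|/m$. Otherwise use $|\sqrt x-m|\le|x-m^2|^{1/2}$. In both cases the error is at most $15J\zeta\le\eta/\sqrt\sigma$. ∎

### A.8 Proof of Lemma 3.10

Let $y=\hat m/\alpha$ and $\psi=\hat\phi+y^2/2-\tau/2$. Then $\psi$ is the derivative of the maximized function at $\alpha$, so
$$\psi\cdot(\alpha'-\alpha)\le0\qquad\text{for all }\alpha'\in[\beta,2\beta].\tag{12}$$
The same holds at the parent. Hence $(\psi-\psi_\circ)(\alpha-\alpha_\circ)\ge0$. Differentiating $\Phi$ gives
$$\hat\phi-\hat\phi_\circ=\tfrac12\hat P(z^2-z_\circ^2)-\lambda(\alpha-\alpha_\circ)/\beta.\tag{13}$$
Consequently,
$$\frac{\alpha-\alpha_\circ}2\big[\hat P(z^2-z_\circ^2)+y^2-y_\circ^2\big]\ge\frac\lambda\beta(\alpha-\alpha_\circ)^2.\tag{14}$$

At each state, optimality in the definition of $f$ gives $(\alpha z-X)(z_\circ-z)\ge0$ and $(\alpha_\circ z_\circ-X_\circ)(z-z_\circ)\ge0$. Adding the two,
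$$D(z-z_\circ)\ge\frac{\alpha+\alpha_\circ}2(z-z_\circ)^2+\frac{\alpha-\alpha_\circ}2(z^2-z_\circ^2).$$
The same relation holds, with equality, for $\hat m-\hat m_\circ$ and $y$ in place of $D$ and $z$. Average the first relation under $\hat P$, add the second, and use (14). With
$$Z^2=\beta^2\hat P(z-z_\circ)^2+\beta^2(y-y_\circ)^2+\lambda(\alpha-\alpha_\circ)^2,$$
we obtain
$$Z^2\le\beta\hat P[D(z-z_\circ)]+|\hat m-\hat m_\circ|\,Z.$$

Cauchy–Schwarz gives $Z\le\|D\|_{\hat P}+|\hat m-\hat m_\circ|$. Using $|z-z_\circ|\le w$ and AM–GM instead gives $Z^2\le2\beta\|D\|_\infty\hat Pw+(\hat m-\hat m_\circ)^2$.

It remains to compare $\Theta$ with $Z$. Substitute $z_\circ$ into the minimum defining $f(\alpha,X)$, and $z$ into the minimum defining $f(\alpha_\circ,X_\circ)$. This shows
$$(1-z)D+\tfrac12(\alpha-\alpha_\circ)(z^2-z_\circ^2)\le h_\alpha\le(1-z_\circ)D.$$
Therefore
$$|h_\alpha|\le w|D|+\beta|z-z_\circ|,\qquad|g_\alpha|\le\beta|z-z_\circ|.\tag{15}$$
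Hence $\Theta^2\le2\hat P(wD)^2+3Z^2$. The two bounds on $Z$, together with $w\le1$, finish the proof. ∎

### A.9 Proof of Lemma 3.11

Let $e=\hat F-Pf(\alpha,X)$ and $e'=\hat\phi-\frac12Pz^2$. Both vanish at time $0$. The definition of $\Phi$ gives
$$\beta e'=\beta e'_\circ+(\hat P-P)g_\alpha-\lambda(\alpha-\alpha_\circ),$$
$$e=e_\circ+(\alpha-\alpha_\circ)e'_\circ+(\hat P-P)h_\alpha-\frac\lambda{2\beta}(\alpha-\alpha_\circ)^2.$$

On $[\beta,2\beta]\times\mathbb R$, the function $z(\cdot,\cdot)$ is $1/\beta$-Lipschitz in each argument. By (15), both $\|h_\alpha\|_\infty$ and $\|g_\alpha\|_\infty$ are at most $2\|D\|_\infty+|\alpha-\alpha_\circ|$.

Both functions are also pointwise 1-Lipschitz in $\alpha$. So Lemma 2.3(c) extends from the grid to the chosen $\alpha$ at an additive cost of $8\xi$. Using $\lambda|\alpha-\alpha_\circ|\le\sqrt\lambda\,\Theta$, for $q\in\{h_\alpha,g_\alpha\}$ we get
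$$|(\hat P-P)q|+\lambda|\alpha-\alpha_\circ|\le7\sqrt\lambda\,\Theta+8\lambda\|D\|_\infty+8\xi\le\omega.$$
There are at most $J$ steps, and $|\alpha-\alpha_\circ|\le\beta$. The recursions give $\beta|e'|\le J\omega$ and $|e|\le J^2\omega$.

Finally, $\hat G=G(\alpha;X,\hat m)+e$, and the derivative of $G$ at $\alpha$ is $\psi-e'$. By concavity and (12), $G(\alpha;X,\hat m)$ is within $\beta|e'|$ of the maximum over $[\beta,2\beta]$. ∎

### A.10 Proof of Theorem 3.12

Work on the event of Appendix A.7 and on (4), which together have probability at least $1-\delta$. By Theorem 3.5, it suffices to prove validity. This is immediate at $t=0$, so fix $t\ge1$ and let $m_t=\|(X_t)_-\|_P$.

**Case $\sigma\le1$.**

*The projected tail estimate.* We claim that $|\hat m_t-m_t|\le\eta/\sqrt\sigma$. We have $|m_t-m_{t^-}|\le\|D_t\|_P\le\hat E_t^{1/2}$. So the point $\hat m_{t^-}+m_t-m_{t^-}$, clipped to $[0,W]$, belongs to the projection interval. By induction it is within $\eta/\sqrt\sigma$ of $m_t$. The projection lies between this point and $\hat M_t(0)^{1/2}$, and Lemma 3.9 proves the claim.

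*Each scale.* Lemma 2.3(b) and (3) give $\hat PD_t^2\le\frac32E_t+2\ell_t\eta\le\frac72\hat E_t$. The projection ensures $(\hat m_t-\hat m_{t^-})^2\le\hat E_t$. Lemma 3.10 then gives $\Theta^2\le36\hat E_t$, and likewise at every ancestor. By (3), Lemma 3.11 applies with $\omega=58b_t/\sqrt\Lambda$. For large $C_0$, every $\hat G$ is therefore accurate to within $b_t$.

*Combining the scales.* Let $\Gamma(m)=\sup_{\alpha>0}G(\alpha;X_t,m)$. For $m\le W$ we have $-\frac12\le\partial_\alpha G\le W^2/\alpha^2$. The scales cover $[\eta,W^2/\eta]$, so restricting $\alpha$ to them loses at most $\eta$.

The function $\Gamma$ is nonincreasing and $\sqrt\tau$-Lipschitz. Indeed, for $d>0$, use that $f$ is nondecreasing in $\alpha$ and that $\frac{(m+d)^2}{\alpha+d/\sqrt\tau}\le\frac{m^2}\alpha+d\sqrt\tau$. These give
$$G(\alpha+d/\sqrt\tau;X_t,m+d)\ge G(\alpha;X_t,m)-d\sqrt\tau.$$
Replacing $m_t$ by $\hat m_t$ thus changes $\Gamma$ by at most $\eta$.

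Since $c^2\le2$, we conclude that $|\hat R_t-c^2\Gamma(m_t)|\le6b_t$. By Fact 2.2, (5) and (6), we have $c^2\Gamma(m_t)\le R_t$. If $R_t>0$, the dual maximizer is positive, and they also give $c^2\Gamma(m_t)\ge R_t/2$. Both implications of Definition 3.1 follow.

**Case $\sigma>1$.** Here $c^2\le2\sigma$ and $\lambda\le1/c^2$. By (8), a step at time $t'$ has $\|D\|_\infty\le3\ell_{t'}$.

*Surviving scales are accurate.* By the discarding rule and the last inequality of (3), Lemma 3.11 applies to every surviving scale with $\omega=O(1+\sqrt{C_1})\,\eta/(c^2\sqrt\Lambda)$. Choose $C_0$ large in terms of $C_1$. Since $\beta\ge\eta$, every surviving scale at every node satisfies
$$\big|\hat\phi-\tfrac12Pz^2\big|\le1/c^2,\qquad\big|\hat G-\max_{[\beta,2\beta]}G\big|\le\eta/c^2.\tag{16}$$

At the node $(t,0)$, (5) gives $c^2G(\alpha;X_t,\hat m)=(\alpha^2-\hat L(\alpha)^2)/(2\alpha)$, where
$$\hat L(\alpha)^2=\big(L(\alpha)^2-c^2m_t^2\big)+c^2\hat m^2.$$
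The bracket is nonnegative for $\alpha>0$. Lemma 3.9 therefore yields $|\hat L-L|\le c|\hat m-m_t|\le2\eta$. By (6) and (16), $\hat R_t\le R_t+3\eta$. This proves the first implication of validity.

*The relevant scale.* Suppose now that $R_t>26b_t$. Let $\alpha^*$ be a maximizer in Fact 2.2 for $X_t$. Then $\alpha^*\ge R_t$ and $\alpha^*\ge L(\alpha^*)\ge c(\alpha^*-W)$. Since $c>\sqrt2$, we get $\eta\le\alpha^*\le4W$. Fix a scale with $\beta\le\alpha^*\le2\beta$.

If this scale survives at $(t,0)$, then (6) and (16) give $\hat R_t\ge(R_t-2\eta)/2-\eta\ge7b_t$. That is the second implication, so it remains to prove survival.

*The relevant scale survives.* The first-order condition at $\alpha^*$ gives
$$P(\alpha^*-X_t)_+=L(\alpha^*)/c^2\le\alpha^*/c^2,$$
and this also holds when $L(\alpha^*)=0$. Every node on the path to $(t,0)$ has $X\ge X_t$. Using Lemma 3.9 for the last bound, each such node satisfies
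$$PX_-\le\frac{4W}{c^2},\qquad P\big(1-z(\beta,X)^2\big)\le\frac2{c^2},\qquad\hat m\le\frac{\alpha^*+2\eta}c\le\frac{4\beta}c.\tag{17}$$
If a node on the path has $\alpha>\beta$, then $\psi\ge0$ by (12). Since $1-\tau=1/c^2$ and $y^2\le16/c^2$, each node satisfies
$$\alpha=\beta\qquad\text{or}\qquad1-2\hat\phi\le17/c^2.\tag{18}$$

We now use induction along the path. Consider a step at time $t'$, put $\ell=\ell_{t'}$, and suppose that the scale survived at the parent. The constants hidden below do not depend on $C_0$ or $C_1$.

By (16)–(18) at the parent, $P(1-z_\circ^2)\le19/c^2$. Together with (17), Lemma 2.3(b) gives
$$\hat P(1-z_\circ^2)+\hat P\big(1-z(\beta,X)^2\big)+\hat PX_-/W=O(1/c^2).$$
It follows that $\hat P(1-z^2)=O(1/c^2)$. This is immediate if $\alpha=\beta$. Otherwise, (13) gives
$$\hat P(1-z^2)\le\hat P(1-z_\circ^2)+2\hat\phi_\circ-2\hat\phi+2\lambda,$$
where $2\hat\phi_\circ\le1+2/c^2$ by (16) and $2\hat\phi\ge1-17/c^2$ by (18).

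Thus $\hat Pw=O(1/c^2)$. Moreover, by (7) and (8),
$$(\hat m-\hat m_\circ)^2\le\hat m^2-\hat m_\circ^2\le6\ell\,\hat PX_-=O(\ell W/c^2).$$
Since $\beta\le4W$, the second bound in Lemma 3.10 gives $\Theta^2=O(\ell W/c^2)$. Taking $C_1$ to be this implied constant completes the induction.

**Resources.** The sample bound is Lemma 3.2. Each pair stores $O(J^2)$ numbers for each of at most $J+1$ times, and a batch needs only an $O(S)$ histogram.

In a dual step, the derivative of the objective is monotone. Between consecutive sampled values of $X$ it has the form $a_1+a_2/\alpha^2-a_3\alpha$. Sorting the batch and solving one cubic therefore finds the maximizer. There are $O(J^2)$ such steps per batch, so the running time is $\tilde O(1)$ per sample. ∎

## B Omitted proof of Section 4

### B.1 Proof of Theorem 4.1

Take one absorbing goal state with reward $1$, and $S-1$ other states with reward $0$. At a non-goal state, each action reaches the goal with some probability $p$ and otherwise stays in place. Both families of sets preserve supports, so the goal has value $H$.

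Let $\tau=\sigma/(1+\sigma)$. For $p\in[\tau,1]$, the adversary lowers the success probability to
$$q(p)=p-\sqrt{\sigma p(1-p)}\quad(\chi^2),\qquad q(p)=(1+\sigma)(p-\tau)\quad(\text{CVaR}).$$
In both cases $q$ is convex, $q(\tau)=0$, $q(1)=1$, and the slope is at least $(1+\sigma)/2$. Hence
$$\frac{\sigma+q}{1+\sigma}\le p\le\frac{\sigma+2q}{1+\sigma},\qquad|p-p'|\le\frac{2|q(p)-q(p')|}{1+\sigma}.\tag{19}$$

Playing an action with parameter $q$ has robust value $\gamma qH/(1-\gamma+\gamma q)$. Let $q_0=1/(8H)$. On $[q_0,2q_0]$, the derivative of this value in $q$ exceeds $H^2/4$. Put $\Delta=4\varepsilon/H^2$, so that $2\Delta\le q_0$.

In the base instance, action 1 has $q=q_0+\Delta$ at every non-goal state, and all other actions have $q=q_0$. For a non-goal state $s$ and an action $a\ne1$, define an alternative instance by raising $q$ at $(s,a)$ to $q_0+2\Delta$. An $\varepsilon$-optimal policy must play action 1 at $s$ in the base instance, and must not play it in the alternative.

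The two instances differ in one Bernoulli law, with parameters $p$ and $p'$. By (19) and $2q_0\le1/4$,
$$\mathrm{KL}(p\,\|\,p')\le\frac{(p-p')^2}{p'(1-p')}\le\frac{32\Delta^2}{\sigma+q_0}.$$
Let $n_{s,a}$ be the number of samples drawn from $(s,a)$. The chain rule and the data processing inequality give
$$\mathbb E_{\rm base}[n_{s,a}]\cdot\mathrm{KL}(p\,\|\,p')\ge\mathrm{KL}\big(\tfrac34\,\big\|\,\tfrac14\big)\ge\tfrac12.$$
Therefore $\mathbb E_{\rm base}[n_{s,a}]\ge(\sigma+q_0)H^4/(1024\,\varepsilon^2)$. Summing over the $(S-1)(A-1)$ choices of $(s,a)$ proves the theorem. ∎
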